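\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\newcommand{\W}{\mathbf{W}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\begin{document}
\title{Multivariate concentration for linear exchangeable pairs with bounded differences using a tail recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
{\renewcommand{\thefootnote}{}
\footnotetext{{\em Mathematics Subject Classification}: Primary 60E15; Secondary 60C05.}
\footnotetext{{\em Keywords}: Tail bounds, exchangeable pairs, Stein's method, Ehrenfest urn.}}

\begin{abstract}
Consider an exchangeable pair $(\W,\W')$ of integrable random vectors in $\mathbb{R}^k$ for which
\[
E(\W'|\W)=(I_k-\Lambda)\W\quad\mbox{and}\quad \|\W-\W'\|_2\le K,
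\]
where $\Lambda$ is invertible with smallest singular value $1/\nu$. Assuming a finite moment generating function, Ghosh \cite{ghosh} proved that, in the coordinatewise order,
\[
P(\W\succeq\w),\ P(\W\preceq-\w)\le\exp\left(-\frac{\|\w\|_2^2}{2K^2\nu}\right)\quad\mbox{for all $\w\succeq\mathbf{0}$}.
\]

We give a short proof that uses no generating function, no differentiation and no optimization. Swapping $\W$ and $\W'$ once compares the tail of a projection of $\W$ at $t$ with its tail at $t-K$, and the theorem follows by induction from $1-x\le e^{-x}$. Separately, under the same hypotheses, the swap gives a bound on the moment generating function that is attained by the Ehrenfest urn.
\end{abstract}

\section{Introduction}
In Stein's method \cite{stein}, one learns about a random variable $W$ by pairing it exchangeably with a small perturbation $W'$. The basic case is that of a linear regression,
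\[
E(W'|W)=(1-\lambda)W .
\]
Rinott and Rotar \cite{rinott} allowed an error term in this relation, and Reinert and R\"ollin \cite{reinert} extended it to random vectors, in both cases for normal approximation. Without the error term, the vector condition reads
\begin{equation}\label{linear}
E(\W'|\W)=(I_k-\Lambda)\W
\end{equation}
for a $k\times k$ matrix $\Lambda$. Ghosh \cite[Theorem 2.1]{ghosh} showed that (\ref{linear}) implies Gaussian tail bounds when $\Lambda$ is invertible and $\W-\W'$ is bounded. Our purpose is to give a simpler proof of that theorem.

The proof in \cite{ghosh} is a vector form of an argument of Chatterjee \cite[Theorem 1.5]{cha}; see also \cite[Section 7.1]{ross}. The shortest route we know through earlier work is to project $\W$ onto a line and run Chatterjee's argument there, which even doubles the exponent in \cite{ghosh}. Either way, one differentiates the moment generating function, symmetrizes the derivative, estimates a difference of exponentials by convexity, solves the resulting differential inequality, and optimizes a Chernoff bound. One may instead bound high moments, as in \cite{cha,brw}, and then choose the order of the moment to suit the deviation.

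Here we work with the tail probability itself. This idea is taken from Arratia and Baxendale \cite[Lemma 2.1]{ab}, who used a one step recursion for the tail to simplify and sharpen the size bias inequalities of Ghosh and Goldstein \cite{gg}. Tail recursions also give the geometric bounds of Bertsimas, Gamarnik and Tsitsiklis \cite{bgt} for stationary Markov chains. Writing a random variable as the conditional mean of an antisymmetric function $F$ is the device of \cite{stein,cha}, and the choice of $F$ built from $\Lambda^{-1}(\W-\W')$ comes from \cite{reinert,ghosh}. The step we add is to use $\nu+F$ and $\nu-F$ as weights, where $\nu$ is a bound on $|F|$. These weights are nonnegative, and swapping $\W$ with $\W'$ turns one into the other. The convexity estimate can then be replaced by an inclusion of events.

Section 2 contains the theorem and its complete proof, which relies on none of the results cited above. Section 3, which is not needed for that proof, applies the same swap to exponentials and examines the Ehrenfest urn, where it loses nothing.

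\section{The main result}
For $\mathbf{a},\mathbf{b}\in\mathbb{R}^k$, both $\mathbf{a}\succeq\mathbf{b}$ and $\mathbf{b}\preceq\mathbf{a}$ mean that $a_i\ge b_i$ for every $i$. We write $\mathbf{a}\cdot\mathbf{b}$ for the inner product and $\sigma_1(\Lambda)=\min_{\|\mathbf{x}\|_2=1}\|\Lambda\mathbf{x}\|_2$ for the smallest singular value of $\Lambda$. Relations between random variables hold almost surely.

\begin{theorem}[Ghosh \cite{ghosh}]\label{main}
Let $(\W,\W')$ be an exchangeable pair of integrable random vectors in $\mathbb{R}^k$ that satisfies (\ref{linear}) with $\Lambda$ invertible, and let $\|\W-\W'\|_2\le K$ for a constant $K>0$. Put $\nu=1/\sigma_1(\Lambda)$. Then for every $\w\succeq\mathbf{0}$,
\begin{equation}\label{orthant}
P(\W\succeq\w),\ P(\W\preceq-\w)\le\exp\left(-\frac{\|\w\|_2^2}{2K^2\nu}\right)
\end{equation}
and
\begin{equation}\label{coord}
P(W_i\ge w_i),\ P(W_i\le-w_i)\le\exp\left(-\frac{w_i^2}{2K^2\nu}\right)\quad\mbox{for $1\le i\le k$}.
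\end{equation}
\end{theorem}

\begin{remark}
The statement in \cite{ghosh} also assumes that $\W$ has a finite moment generating function. This holds automatically, since the proof shows that $\W$ is bounded.
\end{remark}

\begin{proof}
Dividing $\W$, $\W'$ and $\w$ by $K$, we may assume $K=1$. Fix a unit vector $\uu$ and set
\[
X=\uu\cdot\W,\qquad X'=\uu\cdot\W',\qquad F=\uu\cdot\Lambda^{-1}(\W-\W').
\]
Since $\|\Lambda^{-1}\mathbf{y}\|_2\le\nu\|\mathbf{y}\|_2$ for all $\mathbf{y}$, the hypotheses give
\[
|X-X'|\le1,\qquad |F|\le\nu,\qquad E(F|\W)=X.
\]
In particular $|X|\le\nu$. Swapping $\W$ and $\W'$ changes the sign of $F$, so $EX=EF=0$. It suffices to show that
\begin{equation}\label{tail}
G(t):=P(X\ge t)\le e^{-t^2/(2\nu)}\quad\mbox{for all $t\ge0$}.
\end{equation}
Indeed, (\ref{orthant}) is trivial for $\w=\mathbf{0}$ and otherwise follows on taking $\uu=\pm\w/\|\w\|_2$ and $t=\|\w\|_2$. For (\ref{coord}), take $\uu=\pm\mathbf{e}_i$ and $t=w_i$.

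For every $t$ we have
\begin{align}
(\nu+t)\,G(t)&\le E\big((\nu+F)\ind(X\ge t)\big)&&\mbox{since $E(F|\W)=X$},\nonumber\\
&=E\big((\nu-F)\ind(X'\ge t)\big)&&\mbox{by exchangeability},\nonumber\\
&\le E\big((\nu-F)\ind(X\ge t-1)\big)&&\mbox{since $\nu-F\ge0$ and $X\ge X'-1$},\nonumber\\
&\le(\nu-t+1)\,G(t-1)&&\mbox{since $E(F|\W)=X$}.\label{rec}
\end{align}

We prove (\ref{tail}) by induction on $\lceil t\rceil$. As $G(t)=0$ for $t>\nu$, we may assume $\nu+t\le2\nu$. If $t\le1$, Markov's inequality for $\nu+X\ge0$ gives
\[
G(t)\le\frac{\nu}{\nu+t}=1-\frac{t}{\nu+t}\le e^{-t/(2\nu)}\le e^{-t^2/(2\nu)}.
\]
If $t>1$, then (\ref{rec}) and the induction hypothesis give
\[
G(t)\le\left(1-\frac{2t-1}{\nu+t}\right)G(t-1)\le e^{-(2t-1)/(2\nu)}\,e^{-(t-1)^2/(2\nu)}=e^{-t^2/(2\nu)}.\qedhere
\]
\end{proof}

\section{An application to exponential moments and the Ehrenfest urn}
Place each of $n$ balls independently and uniformly in one of two urns, and let $B$ be the number in the first urn. Move a uniformly chosen ball to the opposite urn, and let $B'$ be the new number. Then $W=B-n/2$ and $W'=B'-n/2$ are exchangeable and $E(W'|W)=(1-2/n)W$, so Theorem \ref{main} applies with $k=1$, $K=1$ and $\nu=n/2$. With $X=W$, the two weights in (\ref{rec}) have conditional means $\nu+X=B$ and $\nu-X=n-B$. The middle steps of (\ref{rec}) are thus a one sided form of the binomial Stein identity (see \cite{ehm})
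\[
E\big(Bg(B)\big)=E\big((n-B)g(B+1)\big).
\]
Replacing the indicator by an exponential shows that the urn is extremal for exponential moments.

\begin{proposition}\label{cosh}
Under the hypotheses of Theorem \ref{main},
\[
Ee^{\bt\cdot\W}\le\left(\cosh\frac{K\|\bt\|_2}{2}\right)^{2\nu}\quad\mbox{for all $\bt\in\mathbb{R}^k$}.
\]
For the Ehrenfest urn, with $K=1$ and $\nu=n/2$, equality holds for every $\bt$.
\end{proposition}

\begin{proof}
Again let $K=1$. Write $\bt=\theta\uu$ with $\theta\ge0$ and $\|\uu\|_2=1$, and define $X$, $X'$ and $F$ as before. As in (\ref{rec}),
\[
E\big((\nu+X)e^{\theta X}\big)=E\big((\nu-F)e^{\theta X'}\big)\le e^{\theta}E\big((\nu-X)e^{\theta X}\big).
\]
Since $X$ is bounded, $m(\theta)=Ee^{\theta X}$ has derivative $E(Xe^{\theta X})$, and the last display rearranges to $(\log m)'(\theta)\le\nu\tanh(\theta/2)$. Integrating from $0$ gives the bound. For the urn, $W$ is a sum of $n$ independent variables uniform on $\{-1/2,1/2\}$, so $m(\theta)=\cosh^n(\theta/2)$.
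\end{proof}

Since $\cosh x\le e^{x^2/2}$, Proposition \ref{cosh} and Markov's inequality with $\bt=2t\uu/(K^2\nu)$ give
\[
P(\uu\cdot\W\ge t)\le\exp\left(-\frac{t^2}{K^2\nu}\right)\quad\mbox{for $\|\uu\|_2=1$ and $t\ge0$}.
\]
So the same swap also recovers the doubled exponent that follows from \cite[Theorem 1.5]{cha}.

\begin{thebibliography}{99}
\bibitem{ab} Arratia, R. and Baxendale, P. (2015). Bounded size bias coupling: a Gamma function bound, and universal Dickman-function behavior. {\em Probab. Theory Related Fields} {\bf 162}, 411--429.

\bibitem{brw} Barbour, A. D., Ross, N. and Wen, Y. (2018). Central moment inequalities using Stein's method. arXiv:1802.10225.

\bibitem{bgt} Bertsimas, D., Gamarnik, D. and Tsitsiklis, J. N. (2001). Performance of multiclass Markovian queueing networks via piecewise linear Lyapunov functions. {\em Ann. Appl. Probab.} {\bf 11}, 1384--1428.

\bibitem{cha} Chatterjee, S. (2007). Stein's method for concentration inequalities. {\em Probab. Theory Related Fields} {\bf 138}, 305--321.

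\bibitem{ehm} Ehm, W. (1991). Binomial approximation to the Poisson binomial distribution. {\em Statist. Probab. Lett.} {\bf 11}, 7--16.

\bibitem{ghosh} Ghosh, S. (2010). Multivariate concentration of measure type results using exchangeable pairs and size biasing. arXiv:1001.1396.

\bibitem{gg} Ghosh, S. and Goldstein, L. (2011). Concentration of measures via size-biased couplings. {\em Probab. Theory Related Fields} {\bf 149}, 271--278.

\bibitem{reinert} Reinert, G. and R\"ollin, A. (2009). Multivariate normal approximation with Stein's method of exchangeable pairs under a general linearity condition. {\em Ann. Probab.} {\bf 37}, 2150--2173.

\bibitem{rinott} Rinott, Y. and Rotar, V. (1997). On coupling constructions and rates in the CLT for dependent summands with applications to the antivoter model and weighted $U$-statistics. {\em Ann. Appl. Probab.} {\bf 7}, 1080--1105.

\bibitem{ross} Ross, N. (2011). Fundamentals of Stein's method. {\em Probab. Surv.} {\bf 8}, 210--293.

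\bibitem{stein} Stein, C. (1986). {\em Approximate Computation of Expectations}. IMS Lecture Notes--Monograph Series {\bf 7}.
\end{thebibliography}
\end{document}
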